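\documentclass[a4paper,12pt]{article}
\usepackage[sort&compress]{natbib}
\bibpunct{(}{)}{;}{a}{}{,}
\usepackage{amsthm,amsmath,amssymb,mathrsfs,fullpage}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}

\newcommand{\prob}{\mathsf{P}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\YY}{\mathbb{Y}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\model}{\mathscr{P}}
\newcommand{\G}{\mathscr{G}}
\newcommand{\cred}{\mathscr{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\lPi}{\underline{\Pi}}
\newcommand{\uPi}{\overline{\Pi}}

\title{Replication in Fisher's underworld: a generalized Bayes bound or conditional false confidence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An inferential model (IM) is invulnerable, in the sense of Martin (2023), if a scrutinizer who fixes one hypothesis and one price in advance can't expect to profit. Generalized Bayes is invulnerable but conservative, so what else is there? I answer this question for IMs that are used repeatedly, with independent studies combined by the strong product. For any set of countably additive joint distributions and any measurable, coherent IM, exactly one of two things happens. Either the IM is a function of some statistic and is no more precise than generalized Bayes given that statistic, and then it's invulnerable for any number of studies. Or, under some distribution in the model, there is for every small $\eps>0$ a fixed hypothesis about finitely many studies that is true with probability below $\eps$ on the (possibly rare) occasions when it gets lower probability above $1-\eps$. Under a mild continuity condition, the possibilistic IMs that survive are exactly those that are strongly valid conditionally on their own output. No fixed number of studies suffices for the dichotomy, and the strong product can't in general be replaced by the random-set product.
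\end{abstract}

\section{Introduction}
\label{S:intro}

A statistical method is meant to be used more than once. The same recipe is applied in one laboratory after another, and eventually somebody puts the results side by side and asks whether most of the effects are positive, or whether their average is large. A claim that the method is reliable ought to cover its answers to these questions too. This paper shows that such a demand, modest as it looks, can determine the form of the method.

The notion of reliability I have in mind comes from \citet{martin2023}, who took from \citet{fisher1957} the picture of an ``underworld'' where one agent bets on the success of another's probability statements. The statistician uses an {\em inferential model} (IM), which assigns data-dependent lower and upper probabilities to hypotheses about an unknown $\Theta$. A scrutinizer names a hypothesis $H$ and a price $\beta$. Whenever the lower probability of $H$ exceeds $\beta$, the statistician pays $\beta$ for a ticket worth 1 if $H$ is true. The IM is {\em invulnerable} if no such offer has negative expected payoff for the statistician under any distribution in the model. Martin proves that generalized Bayes, and anything less precise, is invulnerable. He leaves open which other IMs are and, in particular, whether any possibilistic IMs are. The hope is for an IM as safe as generalized Bayes without its conservatism.

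To see why this is delicate, it helps to rank scrutinizers by what their bets may depend on.
\begin{itemize}
\item {\em The data.} This is the classical opponent \citep{buehler1959,freedman1969,heath1978,walley1991}. Protection against him leads to Bayes's rule or its generalized form.
\item {\em The statistician's report.} Protection against this opponent amounts to calibration \citep{dawid1982}. \citet{gh2011} extend calibration to sets of probabilities on finite spaces, and connect it to conditioning on a partition of the data space; see also \citet{grunwald2018}.
\item {\em Nothing.} The pair $(H,\beta)$ in Martin's definition is of this kind, and many non-Bayesian rules are safe against it. For precise beliefs on finite spaces, \citet{morris1997} characterize when mistaken beliefs still make an experiment valuable, and \citet{vbw2024} show that an agent who shrinks her posterior toward the prior can't be exploited by any menu fixed in advance. A similar gap separates U-calibration from calibration \citep{kleinberg2023}.
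\end{itemize}

My main result, Theorem~\ref{thm:main}, is that replication makes the third scrutinizer as strong as the second. Apply the IM to independent studies and combine the outputs by the strong product, which is how generalized Bayes itself combines them. The scrutinizer still gets just one hypothesis and one price, both fixed in advance. Then the IM is invulnerable for every number of studies if and only if it's a function of some statistic and is no more precise than generalized Bayes given that statistic. Moreover, every other IM fails badly: under some distribution in the model, there are hypotheses that are almost certainly false given that the IM is almost certain of them. The only assumptions are coherence, measurability, and countable additivity of the model. To my knowledge, this is the first characterization of generalized Bayes, up to data reduction and added imprecision, by bets that depend on neither the data nor the report.

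After the setup in Section~\ref{S:setup}, Section~\ref{S:main} proves the theorem. The precise case follows from exponential tilting. The imprecise case is the substantial one, because a fixed bet accepted after an imprecise report is also accepted after every more precise one, and gains on the latter can hide losses on the former. Section~\ref{S:valid} identifies the possibilistic IMs that survive. It also treats the different notion of invulnerability adopted in the recent revision of Martin's paper \citep{martin2026}. Section~\ref{S:room} shows that neither the unbounded number of studies nor the choice of product can be dispensed with.

\section{Problem setup}
\label{S:setup}

\subsection{Model and inference}

Let the data $Y$ and the unknown $\Theta$ take values in measurable spaces $\YY$ and $\TT$. The model is a non-empty set $\model$ of countably additive distributions for $(Y,\Theta)$, e.g., one likelihood paired with a set of priors. A {\em gamble} is a bounded measurable function on $\TT$, and I identify sets with their indicators.

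An IM assigns to each $y$ a coherent lower prevision $\lPi_y$ on gambles, with conjugate $\uPi_y(f)=-\lPi_y(-f)$. By the lower envelope theorem \citep[][Sec.~3.3.3]{walley1991},
\[ \lPi_y(f)=\min_{\mu\in\cred_y}\mu(f), \]
where the credal set $\cred_y$ is a non-empty, weak$^*$-compact, convex set of finitely additive probabilities. I assume that $y\mapsto\lPi_y(f)$ is measurable for every $f$. The $\sigma$-field $\G$ generated by these maps is the information contained in the IM's output.

\begin{defn}
\label{def:bb}
The IM is {\em Bayes-bounded} if there's a statistic $T=T(Y)$ such that, for every gamble $f$, $\lPi_Y(f)$ is a measurable function of $T$ and
\begin{equation}
\label{eq:bb}
\lPi_Y(f)\le\E_\prob\{f(\Theta)\mid T\}\quad\text{$\prob$-almost surely, for every $\prob\in\model$}.
\end{equation}
\end{defn}

The lower envelope of the right-hand side of \eqref{eq:bb} is the generalized Bayes IM of someone who observes only $T$. If $T=Y$ is discrete and each of its values has positive lower probability, then \eqref{eq:bb} is the sufficient condition in Proposition~1 of \citet{martin2023}. By the tower property, $T$ can always be taken to be the output itself. That is, the IM is Bayes-bounded if and only if, for every $\prob\in\model$,
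\begin{equation}
\label{eq:cal}
\lPi_Y(f)\le\E_\prob\{f(\Theta)\mid\G\}\quad\text{$\prob$-almost surely, for every gamble $f$}.
\end{equation}
Coherent lower previsions are continuous in the supremum norm. So gambles taking finitely many values are enough both to generate $\G$ and to check \eqref{eq:cal}.

\subsection{Replication}

Consider $n$ independent studies $(Y_i,\Theta_i)$, each with its own unknown, having joint distribution $\prob_1\times\cdots\times\prob_n$ with $\prob_i\in\model$. A gamble or hypothesis on $\TT^n$ is {\em simple} if, for some finite measurable partition of $\TT$, it's constant on each product of cells. For such a gamble $h$, the {\em strong product} \citep[e.g.,][]{couso2000} of the $n$ outputs is
\begin{equation}
\label{eq:strong}
\lPi_{y_1,\ldots,y_n}(h)=\min\{(\mu_1\times\cdots\times\mu_n)(h):\mu_i\in\cred_{y_i}\}.
\end{equation}
For a precise IM this is the ordinary product measure. It's also how generalized Bayes treats independent studies, since the posterior under $\prob_1\times\cdots\times\prob_n$ is the product of the individual posteriors.

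Restricting to simple gambles avoids measure-theoretic trouble. For a partition $A_1,\ldots,A_m$, the cell probabilities allowed by $\cred_y$ form the compact convex set
\begin{equation}
\label{eq:K}
K_y=\Bigl\{q\in\RR^m:\sum_jq_jv_j\ge\lPi_y\Bigl(\sum_jv_j1_{A_j}\Bigr)\text{ for all }v\in\mathbb{Q}^m\Bigr\}.
\end{equation}
Its support function is $\G$-measurable, so $y\mapsto K_y$ is $\G$-measurable for the Hausdorff metric. As \eqref{eq:strong} is continuous in $(K_{y_1},\ldots,K_{y_n})$, it's $\G^{\otimes n}$-measurable.

From here on, I'll write $\lPi(h)$ for the random variable $\lPi_{Y_1,\ldots,Y_n}(h)$. Inside expectations and probabilities, $h$ stands for $h(\Theta_1,\ldots,\Theta_n)$, and $H$ for the event that $H$ is true. Adding studies on which $h$ doesn't depend leaves $\lPi(h)$ unchanged; I'll call such studies {\em fresh}. If $h_1,\ldots,h_N$ depend on disjoint blocks of studies, then \eqref{eq:strong} gives the following.
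\begin{itemize}
\item[P1.] $\lPi(\sum_ih_i)=\sum_i\lPi(h_i)$.
\item[P2.] If $\lPi(h_i)>0$ for all $i$, then $\lPi(\prod_ih_i)>0$, even if the $h_i$ take negative values.
\item[P3.] Under each product in \eqref{eq:strong}, the $h_i$ are independent with means at least $\lPi(h_i)$, and some product attains all of these bounds.
\end{itemize}
I'll often combine P3 with the inequality of \citet{hoeffding1963}: an average of $N$ independent $[0,1]$-valued variables exceeds its mean by $\eta$ or more with probability at most $e^{-2N\eta^2}$, and likewise for falling short. The resulting bounds are uniform in the data.

\section{Invulnerability under replication}
\label{S:main}

\subsection{A dichotomy}

\begin{defn}
\label{def:iv}
The IM is {\em $n$-invulnerable} if
\[ \E\bigl[(1_H-\beta)\,1\{\lPi(H)>\beta\}\bigr]\ge0 \]
for every simple $H\subseteq\TT^n$ and $\beta\in[0,1]$, under every $\prob_1\times\cdots\times\prob_n$ with $\prob_i\in\model$.
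\end{defn}

For $n=1$ this is the definition in \citet{martin2023}, applied to measurable hypotheses. It asks that $H$ have probability at least $\beta$, given that the statistician buys it at that price. The next definition describes the worst way in which this could fail. Its name refers to the false confidence theorem of \citet{balch2019}.

\begin{defn}
\label{def:fc}
The IM has {\em conditional false confidence at $\prob$} if, for every $\eps\in(0,\frac12)$, there are an $n$ and a simple $H\subseteq\TT^n$ such that, when the studies are iid from $\prob$,
\[ \prob\{\lPi(H)>1-\eps\}>0\quad\text{and}\quad\prob\{H\mid\lPi(H)>1-\eps\}<\eps. \]
\end{defn}

\begin{thm}[a generalized Bayes bound or conditional false confidence]
\label{thm:main}
For any model and IM as in Section~\ref{S:setup}, with studies combined by the strong product, the following are equivalent:
\begin{itemize}
\item[(a)] the IM is Bayes-bounded;
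\item[(b)] the IM is $n$-invulnerable for every $n$;
\item[(c)] the IM has conditional false confidence at no $\prob\in\model$.
\end{itemize}
\end{thm}

\begin{proof}[Proof that (a) implies (b) and (b) implies (c)]
Assume (a), and fix a simple $H$ with its partition. By \eqref{eq:cal} and \eqref{eq:K}, the vector of conditional cell probabilities of $\Theta_i$, given the $i$th output, lies in $K_{Y_i}$ almost surely. The studies are independent, so the joint cell probabilities given all $n$ outputs are the products of these. Hence $\prob(H\mid\G^{\otimes n})\ge\lPi(H)$, which gives (b). Next, a hypothesis as in Definition~\ref{def:fc} violates Definition~\ref{def:iv} at $\beta=1-\eps$, so (b) implies (c).
\end{proof}

The next two subsections prove that (c) implies (a). Throughout them, $\prob\in\model$ is fixed, the studies are iid from $\prob$, and all gambles and hypotheses are simple. The goal is to derive \eqref{eq:cal} from the absence of conditional false confidence at $\prob$.

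\subsection{Precise IMs}
\label{SS:precise}

The scrutinizer can't select data points, but he can name a hypothesis that's believed only when the sample looks like one from a tilted distribution. The change of measure below is the usual one from large deviations \citep[e.g.,][]{csiszar1984}.

\begin{lem}[tilting]
\label{lem:tilt}
If there are gambles $f,k$ on $\TT$ with $\E[e^{\lPi(k)}\{f-\lPi(f)\}]<0$, then the IM has conditional false confidence at $\prob$.
\end{lem}

\begin{proof}
Put $Z=\lPi(k)$, $W=\lPi(f)$ and $c=\E(e^Z)$, and let $\tilde\prob$ have density $e^Z/c$ with respect to $\prob$. Set $z=\tilde\E(Z)$, $w=\tilde\E(W)$ and $3\delta=w-\tilde\E(f)>0$. Bars will denote averages over $n$ studies. By Hoeffding's inequality, there's a $\gamma>0$ with $\tilde\prob(\bar f>w-2\delta)\le e^{-\gamma n}$ for all $n$. Let $\eta=\gamma/5$ and
\[ H_n=\{\bar k>z-2\eta,\ \bar f>w-2\delta\},\qquad B_n=\{\lPi(H_n)>1-\eps\}. \]
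By P3 and Hoeffding's inequality, for all large $n$,
\begin{equation}
\label{eq:sandwich}
\{\bar Z>z-\eta,\ \bar W>w-\delta\}\subseteq B_n\subseteq\{\bar Z>z-3\eta\}.
\end{equation}
On $n$ studies, $\prob$ has density $c^ne^{-n\bar Z}$ with respect to $\tilde\prob$. So, for large $n$,
\begin{align*}
\prob(B_n)&\ge c^ne^{-n(z+\eta)}\,\tilde\prob(|\bar Z-z|<\eta,\ \bar W>w-\delta)\ge\tfrac12c^ne^{-n(z+\eta)},\\
\prob(H_n\cap B_n)&\le c^ne^{-n(z-3\eta)}e^{-\gamma n}.
\end{align*}
Therefore $\prob(H_n\mid B_n)\le2e^{-\gamma n/5}$, which is eventually below $\eps$.
\end{proof}

\begin{proof}[Proof that (c) implies \eqref{eq:cal}, precise case]
Suppose that $\lPi(f)=\uPi(f)$ almost surely for each gamble $f$ on $\TT$. Then $\lPi(\sum_ls_lk_l)=\sum_ls_l\lPi(k_l)$ almost surely. Lemma~\ref{lem:tilt}, applied to $f$ and to $-f$, gives
\[ \E\Bigl[\{f-\lPi(f)\}\exp\Bigl\{\sum_{l=1}^ds_l\lPi(k_l)\Bigr\}\Bigr]=0,\quad s\in\RR^d. \]
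A finite signed measure with bounded support and vanishing moment generating function is zero. So $f-\lPi(f)$ integrates to zero over every event determined by $\lPi(k_1),\ldots,\lPi(k_d)$. As the $k_l$ and $d$ vary, these events form an algebra generating $\G$, and \eqref{eq:cal} follows.
\end{proof}

\subsection{Imprecise IMs}
\label{SS:imprecise}

In the remaining case, assumed throughout this subsection, there's a gamble $u$ on $\TT$ with
\begin{equation}
\label{eq:imprecise}
a:=\E\{\lPi(u)\}<b:=\E\{\uPi(u)\}.
\end{equation}
Now Lemma~\ref{lem:tilt} isn't enough. For example, let $\Theta\in\{0,1\}$, let $Y$ be uniform on $\{1,2\}$, and consider the following IM.
\begin{center}
\begin{tabular}{ccc}
$y$ & $\prob(\Theta=1\mid Y=y)$ & $[\lPi_y(\{1\}),\uPi_y(\{1\})]$\\ \hline
1 & 0.50 & $[0.4,0.6]$\\
2 & 0.71 & $[0.3,0.7]$
\end{tabular}
\end{center}
It isn't Bayes-bounded. But $\cred_1\subset\cred_2$, so every tilt gives $y=1$ at least as much weight as $y=2$, and the slack at $y=1$ covers the error at $y=2$.

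The proof has four steps. The first turns the IM's imprecision against it. Under a strong product, an average can plausibly settle anywhere between its lower and upper means \citep[cf.][]{walleyfine1982}, while in fact it settles at one point. So the scrutinizer can attach clauses to a hypothesis that affect whether it's bought, but almost never affect whether it's true.

\begin{lem}[attaching clauses]
\label{lem:switch}
For any hypotheses $H_0,\ldots,H_J$, there are hypotheses $H^{(r)}$ such that, in probability as $r\to\infty$,
\[ 1_{H^{(r)}}\to1_{H_0}\quad\text{and}\quad\lPi(H^{(r)})\to\min_{0\le j\le J}\lPi(H_j). \]
\end{lem}

\begin{proof}
Choose disjoint, non-degenerate closed intervals $I_0,\ldots,I_J\subset(a,b)$, none containing $\E(u)$. Let $\bar u$ be the average of $u$ over $r$ fresh studies. Put $G_j=\{\bar u\in I_j\}$ for $j\ge1$. Let $G_0$ be the complement of their union, so that $G_0\supseteq\{\bar u\in I_0\}$, and define
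\[ H^{(r)}=\bigcup_{j=0}^J(H_j\cap G_j). \]
The law of large numbers gives $\prob(G_0)\to1$, which proves the first claim.

Write the midpoint of $I_j$ as $(1-\lambda)a+\lambda b$. For each fresh study, convexity provides $\mu_i\in\cred_{Y_i}$ with $\mu_i(u)=(1-\lambda)\lPi_{Y_i}(u)+\lambda\uPi_{Y_i}(u)$. The average of these means tends in probability to that midpoint. By Hoeffding's inequality, $\uPi(G_j)\to1$ in probability, for every $j\ge0$.

A product $\mu$ on the original studies and a product $\nu$ on the fresh ones together give $H^{(r)}$ probability $\sum_j\mu(H_j)\nu(G_j)$. Since $\mu$ and $\nu$ can be chosen separately,
\[ \min_j\lPi(H_j)\le\lPi(H^{(r)})\le\min_j\{\lPi(H_j)+1-\uPi(G_j)\}, \]
and the second claim follows.
\end{proof}

The second step shows that any losing bet can be amplified into conditional false confidence.

\begin{lem}[amplification]
\label{lem:amplify}
If there's no conditional false confidence at $\prob$, then, for all hypotheses $H_0,\ldots,H_J$ and all $\beta\in(0,1)$,
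\begin{equation}
\label{eq:events}
\E\Bigl[(1_{H_0}-\beta)\,1\Bigl\{\min_{0\le j\le J}\lPi(H_j)>\beta\Bigr\}\Bigr]\ge0.
\end{equation}
\end{lem}

\begin{proof}
It's enough to treat $J=0$. Indeed, applying that case to $H^{(r)}$ and letting $r\to\infty$ gives \eqref{eq:events} at every $\beta$ that isn't an atom of the minimum, and the left-hand side is right-continuous in $\beta$.

Suppose, then, that for some $H$ and $\beta$, with $Z=\lPi(H)$,
\[ p=\prob(Z>\beta)>0\quad\text{and}\quad q=\prob(H\mid Z>\beta)<\beta. \]
Let $\gamma=2(\beta-q)^2$ and choose $\eta>0$ so small that $p'=\prob(Z>\beta+2\eta)>pe^{-\gamma}$. Given $\eps\in(0,\frac12)$, choose an integer $M$ with $e^{-2M\eta^2}<\eps$. Let $(X_i,Z_i)$, $i\le N$, be copies of $(1_H,Z)$ on disjoint blocks of studies, where $N\ge M/\eta$. For $D\subseteq\{1,\ldots,N\}$ with $|D|\ge M$, define
\[ H_D=\Bigl\{\sum_{i\in D}X_i>|D|(\beta+\eta)\Bigr\},\qquad V=\min_D\lPi(H_D), \]
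and write $H_*$ for $H_{\{1,\ldots,N\}}$.

By P3 and Hoeffding's inequality, $V>1-\eps$ if all the $Z_i$ exceed $\beta+2\eta$, and $V<\eps$ if at least $M$ of them are at most $\beta$. The first fact gives
\[ \prob(V>1-\eps)\ge(p')^N. \]
By the second, on $H_*\cap\{V\ge1-\eps\}$ the set $D=\{i:Z_i>\beta\}$ omits fewer than $M$ indices, and so $\sum_{i\in D}X_i>N(\beta+\eta)-M\ge|D|\beta$. There are at most $(N+1)^M$ such sets. For a fixed $D$, given that $Z_i>\beta$ for all $i\in D$, the $X_i$ with $i\in D$ are iid Bernoulli$(q)$. Hoeffding's inequality and a union bound give
\[ \prob(H_*,\ V\ge1-\eps)\le(N+1)^M(pe^{-\gamma})^{N-M}. \]
Fix $N$ so large that this is less than $\eps(p')^N$. Apply Lemma~\ref{lem:switch} to the family $\{H_D\}$, with $H_*$ in the role of $H_0$. By the portmanteau theorem,
\begin{align*}
\limsup_r\prob\{H^{(r)},\ \lPi(H^{(r)})>1-\eps\}&<\eps(p')^N,\\
\liminf_r\prob\{\lPi(H^{(r)})>1-\eps\}&\ge(p')^N.
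\end{align*}
So $H^{(r)}$ meets the conditions of Definition~\ref{def:fc} for large $r$. As $\eps$ was arbitrary, this is a contradiction.
\end{proof}

The third step passes from hypotheses to gambles. That would be easy with a lottery whose odds both parties agree on, but none is provided, so it has to be built out of further unknowns. The obstacle is that credal sets may contain point masses, under which nothing is random. The remedy is to let the statistician win outright when the lottery's inputs show too little variation.

\begin{lem}[building a lottery]
\label{lem:lottery}
Suppose that \eqref{eq:events} always holds and that $\prob\{f<\lPi(f)\}>0$ for some gamble $f$ on $\TT$. Then, for all gambles $h_0,\ldots,h_J$ on any number of studies,
\begin{equation}
\label{eq:gambles}
\E\Bigl[h_0\,1\Bigl\{\min_{0\le j\le J}\lPi(h_j)>0\Bigr\}\Bigr]\ge0.
\end{equation}
\end{lem}

\begin{proof}
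Choose $t_0$ with $\prob\{f\le t_0<\lPi(f)\}>0$ and let $A=\{\theta:f(\theta)\le t_0\}$. Since $f\le t_0+C1_{A^c}$ for a constant $C>0$, $\lPi(f)>t_0$ implies $\lPi(A^c)>0$. So there's a $\beta\in(0,1)$ such that $F=\{\lPi(A^c)>\beta\}$ has $\prob(A\cap F)>0$. Set
\[ \rho=\prob(A\mid F),\qquad\rho'=\E\{\uPi(A)\mid F\},\qquad\kappa=\tfrac12\min(\rho,\rho'). \]
Applying \eqref{eq:events} to $A^c$ alone gives $\rho\le1-\beta$. Letting the price increase to 1 in the same inequality gives $\prob\{A,\ \uPi(A)=0\}=0$. Hence $\rho'>0$ and $\kappa>0$.

Take $r$ fresh studies and let $S$ count those whose unknown lies in $A$. Put $M=\lceil r^{1/3}\rceil$ and $U=(S\bmod M)/M$. Consider any law under which $S$ is a sum of independent Bernoulli$(p_i)$ variables with all $p_i\le1-\beta$, and let $\bar p$ be the average of the $p_i$. Uniformly over these laws, as $r\to\infty$:
\begin{itemize}
\item[(i)] $\Pr(S\le\kappa r)$ is $1-o(1)$ if $\bar p\le\kappa/2$, and $o(1)$ if $\bar p\ge3\kappa/2$;
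\item[(ii)] $\sup_{x\in[0,1]}|\Pr(U<x)-x|=o(1)$ if $\bar p\ge\kappa/2$.
\end{itemize}
Claim (i) follows from Hoeffding's inequality. For (ii), if $1\le m<M$, then
\[ \bigl|\E\,e^{2\pi\mathrm{i}mS/M}\bigr|^2=\prod_i\{1-4p_i(1-p_i)\sin^2(\pi m/M)\}\le\exp\{-2\beta\kappa r\sin^2(\pi/M)\}. \]
By Fourier inversion, the supremum in (ii) is at most $M^{-1}+M\exp\{-\beta\kappa r\sin^2(\pi/M)\}$, which tends to zero.

For a $[0,1]$-valued gamble $g$ on the original studies, define the hypothesis
\[ H_g=\{S\le\kappa r\}\cup\{U<g\}. \]
Let $F_r$ be the event that $F$ occurs in all $r$ fresh studies. Given $F_r$, these studies are iid from $\prob(\cdot\mid F)$ and independent of the original ones, whose law is unchanged. In particular, $S$ is binomial$(r,\rho)$. By (i) and (ii), uniformly,
\begin{equation}
\label{eq:lot1}
\prob(H_g\mid F_r,\text{ original studies})=g+o(1).
\end{equation}
On $F_r$, every product $\nu$ allowed for the fresh studies has $p_i\le\uPi_{Y_i}(A)<1-\beta$. Using (i) if $\bar p\le\kappa/2$ and (ii) otherwise, $(\mu\times\nu)(H_g)\ge\mu(g)-o(1)$ for every product $\mu$ on the original studies. In the other direction, choose $\nu$ with $p_i=\uPi_{Y_i}(A)$. Given $F_r$, we have $\bar p\to\rho'\ge2\kappa$ in probability, and when $\bar p\ge3\kappa/2$, (i) and (ii) give $(\mu\times\nu)(H_g)\le\mu(g)+o(1)$. Therefore
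\begin{equation}
\label{eq:lot2}
\lPi(H_g)-\lPi(g)\to0\quad\text{in $\prob(\cdot\mid F_r)$-probability}.
\end{equation}

Finally, let $V=\min_j\lPi(h_j)$ and take $t>0$ with $\prob(V=t)=0$. Choose $c>0$ so small that every $g_j=\beta+c(h_j-t)$ is $[0,1]$-valued. Apply \eqref{eq:events} at price $\beta$ to $H_{g_0},\ldots,H_{g_J}$ together with the $r$ hypotheses $\{\theta_i\notin A\}$ for the fresh studies. The latter contribute exactly the indicator of $F_r$, so
\[ \E\Bigl[(1_{H_{g_0}}-\beta)\,1\Bigl\{\min_j\lPi(H_{g_j})>\beta\Bigr\}\Bigm|F_r\Bigr]\ge0. \]
By \eqref{eq:lot2}, the second indicator can be replaced by $1\{V>t\}$ at a cost of $o(1)$. Then \eqref{eq:lot1} shows that the left-hand side tends to $c\,\E[(h_0-t)1\{V>t\}]$. Letting $t\downarrow0$ proves \eqref{eq:gambles}.
\end{proof}

Inequality \eqref{eq:gambles} imposes only {\em lower} bounds on lower previsions, so it still can't separate an imprecise report from the more precise ones inside it. The last step obtains upper bounds by multiplying gambles that change sign.

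In the example above, $h(\theta)=0.705-\theta$ has positive lower prevision at both values of $y$, while $\E[h1\{Y=1\}]=0.1025$ and $\E[h1\{Y=2\}]=-0.0025$. Multiply $N$ copies of $h$, and attach clauses so that the product is bought only if at most one $Y_i$ equals 2. The expected payoff is $0.1025^{N-1}(0.1025-0.0025N)$, which is negative for $N\ge42$. The general argument iterates this idea, using a version of the tensor power trick \citep{tao2008}.

\begin{lem}[localization]
\label{lem:local}
If \eqref{eq:gambles} always holds, then so does \eqref{eq:cal}.
\end{lem}

\begin{proof}
A {\em payoff of order $d$} is a random variable of the form
\[ X=h_0\,1\Bigl\{\min_{0\le j\le J}\lPi(h_j)>0\Bigr\}\exp\Bigl\{-\sum_{l=1}^d\lPi(k_l)\Bigr\}, \]
where $J$, the gambles, and the number of studies are arbitrary. I claim that every payoff has non-negative expectation. For $d=0$ this is \eqref{eq:gambles}.

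Assume the claim for order $d$. Let $X$ have order $d$, let $Z=\lPi(k)$ for another gamble $k$, and let $x\in\RR$. Take copies $(X_i,Z_i)$, $i\le N$, on disjoint blocks, and mark the copies of the gambles with a superscript $(i)$. For $c>0$, the variable
\begin{equation}
\label{eq:power}
X_1\cdots X_N\,1\Bigl\{\sum_i(x-Z_i)^+<c\Bigr\}
\end{equation}
is again a payoff of order $d$, for three reasons.
\begin{itemize}
\item Its leading gamble is $\prod_ih_0^{(i)}$. By P2, this has positive lower prevision wherever the constraints of all the blocks hold.
\item By P1, its exponential factor is $\exp\{-\sum_{l=1}^d\lPi(\sum_ik_l^{(i)})\}$.
\item By P1 again, the event in \eqref{eq:power} is the intersection, over all $D\subseteq\{1,\ldots,N\}$, of the events $\{\lPi(c+\sum_{i\in D}(k^{(i)}-x))>0\}$.
\end{itemize}
So the expectation $G_N(c)$ of \eqref{eq:power} is non-negative. Put $L(s)=\E[Xe^{-s(x-Z)^+}]$. By Fubini's theorem and independence,
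\[ \int_0^\infty e^{-sc}\,G_N(c)\,dc=\frac{L(s)^N}{s},\quad s>0. \]
The left-hand side is non-negative and non-increasing in $s$. Taking $N=1$ shows that $L\ge0$. For $s<s'$, it follows that $L(s')\le(s'/s)^{1/N}L(s)$ for every $N$, so $L$ itself is non-increasing. Comparing its limits at $0$ and at $\infty$ gives
\[ \E[X1\{Z<x\}]\ge0. \]
Multiply by $e^{-x}$ and integrate over $x\in\RR$ to get $\E[Xe^{-Z}]\ge0$. This proves the claim for order $d+1$, and hence for all orders.

Now let $f,k_1,\ldots,k_d$ be gambles on $\TT$, let $t\in\RR$, and write $Z_l=\lPi(k_l)$. For $s>0$ and $x\in\RR^d$, the variable
\[ (f-t)\,1\{\lPi(f)>t\}\prod_{l=1}^dse^{-s(Z_l-x_l)}1\{Z_l>x_l\} \]
is a positive multiple of a payoff, so its expectation is non-negative. As a function of $x$, the product is a probability density that concentrates at $(Z_1,\ldots,Z_d)$ as $s\to\infty$. Integrating against a bounded continuous $\phi(x)\ge0$ and letting $s\to\infty$ gives
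\[ \E\bigl[(f-t)\,1\{\lPi(f)>t\}\,\phi(Z_1,\ldots,Z_d)\bigr]\ge0. \]
So $(f-t)1\{\lPi(f)>t\}$ has a non-negative integral over every event determined by finitely many $Z_l$. By the monotone class theorem, the same is true for every event in $\G$. Thus $\E(f\mid\G)\ge t$ almost surely on $\{\lPi(f)>t\}$. Letting $t$ range over the rationals proves \eqref{eq:cal}.
\end{proof}

\begin{proof}[Proof that (c) implies \eqref{eq:cal}, imprecise case]
If $\lPi(f)\le f$ almost surely for every gamble $f$ on $\TT$, then \eqref{eq:cal} is immediate. Otherwise, apply Lemmas~\ref{lem:amplify}, \ref{lem:lottery} and \ref{lem:local} in turn. Together with the precise case, this gives \eqref{eq:cal} for every $\prob\in\model$ and completes the proof of Theorem~\ref{thm:main}.
\end{proof}

Often the IM's output determines a sufficient statistic, so that $\E_\prob(f\mid\G)=\E_\prob(f\mid Y)$ for all $f$ and $\prob$. Then Theorem~\ref{thm:main} says that Martin's sufficient condition, being no more precise than full-data generalized Bayes, is also necessary for invulnerability under replication, up to null sets.

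The theorem has content even with one precise prior. Consider a fixed, non-trivial mixture of prior and posterior, which in a single finite problem is unexploitable \citep{vbw2024}. Its output determines the posterior, so it isn't Bayes-bounded unless the data are uninformative. This seemingly cautious rule therefore has conditional false confidence.

\section{Validity}
\label{S:valid}

An IM is {\em possibilistic} if $\uPi_y(H)=\sup_{\theta\in H}\pi_y(\theta)$ for a contour $\pi_y:\TT\to[0,1]$ with supremum 1, and its upper prevision is the corresponding Choquet integral. For these IMs, {\em strong validity} \citep{martin2022} means that $\prob\{\pi_Y(\Theta)\le\alpha\}\le\alpha$ for all $\alpha\in[0,1]$ and $\prob\in\model$. \citet{martin2023} closes by asking whether strongly valid possibilistic IMs can be invulnerable. Under replication, the ones that are have a simple description.

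\begin{prop}[invulnerability is conditional strong validity]
\label{prop:poss}
Let $\TT$ be a separable metric space with its Borel $\sigma$-field, and let the IM be possibilistic with upper semicontinuous contours. It's $n$-invulnerable for every $n$ if and only if
\begin{equation}
\label{eq:csv}
\prob\{\pi_Y(\Theta)\le\alpha\mid\G\}\le\alpha\quad\text{almost surely, for all $\alpha\in[0,1]$ and $\prob\in\model$}.
\end{equation}
In that case it's also strongly valid.
\end{prop}

\begin{proof}
Let $O_1,O_2,\ldots$ be a countable base. Upper semicontinuity gives $\pi_y(\theta)=\inf\{\uPi_y(O_j):\theta\in O_j\}$, so the contour is jointly measurable. By Theorem~\ref{thm:main}, it suffices to show that \eqref{eq:cal} and \eqref{eq:csv} are equivalent.

Assume \eqref{eq:cal}. Let $H_m(y)$ be the union of those $O_j$, $j\le m$, with $\uPi_y(O_j)<\alpha$. This set takes finitely many values, is chosen $\G$-measurably, and has upper probability at most $\alpha$. Hence $\prob\{\Theta\in H_m(Y)\mid\G\}\le\alpha$. As $m\to\infty$, the sets increase to $\{\theta:\pi_y(\theta)<\alpha\}$. Applying this at levels decreasing to $\alpha$ gives \eqref{eq:csv}.

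Assume \eqref{eq:csv}. On the $\G$-measurable event $\{\uPi(H)\le\alpha\}$, $\Theta\in H$ implies $\pi_Y(\Theta)\le\alpha$, so $\prob(H\mid\G)\le\alpha$ there. Taking rational $\alpha$ gives $\prob(H\mid\G)\le\uPi(H)$. A simple gamble is a constant plus a positive combination of indicators of nested sets, and the Choquet integral is additive on such a sum. So $\E(f\mid\G)\le\uPi(f)$, which is \eqref{eq:cal} by conjugacy.

The last claim follows by taking expectations in \eqref{eq:csv}.
\end{proof}

So the intersection Martin asks about is populated, and some of its members are far more informative than full-data generalized Bayes. For illustration, take a normal sample of size at least two, with an inverse gamma prior for the variance $\Sigma$ and nothing assumed about the mean given $\Sigma$. Generalized Bayes gives lower probability zero to $\{\Sigma\in B\}$ whenever $B$ has prior probability less than one, because a prior can put the mean far from the data just when $\Sigma\in B$.

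But if $T$ is the sample variance, then the law of $(T,\Sigma)$ is the same throughout the model. Let $q_t$ be the density of $\Sigma$ given $T=t$. The contour
\[ \pi_t(\sigma)=\prob\{q_t(\Sigma)\le q_t(\sigma)\mid T=t\}, \]
constant in the mean, is continuous and satisfies \eqref{eq:csv} with equality. This IM is exactly calibrated and invulnerable for every $n$. It gains on generalized Bayes by ignoring part of the data, and Theorem~\ref{thm:main} says that every gain that survives replication is of this kind.

The revision \citep{martin2026} uses a different game. The scrutinizer sees $y$ and selects a hypothesis $H_y$ with $\lPi_y(H_y)>\beta$, but he has to bet for every $y$. The requirement is that $\prob(\Theta\in H_Y)\ge\beta$ throughout the model, for all $\beta\in(0,1)$, and Martin shows that strong validity is sufficient. Call the IM {\em selection-invulnerable for $n$ studies} if its strong product meets this requirement for all measurable selections among finitely many simple hypotheses. Since this scrutinizer sees the data, the counterpart of Theorem~\ref{thm:main} needs only the law of large numbers.

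\begin{prop}[selection leads to generalized Bayes too]
\label{prop:select}
The IM is selection-invulnerable for every number of studies if and only if \eqref{eq:bb} holds with $T=Y$.
\end{prop}

\begin{proof}
If \eqref{eq:bb} holds with $T=Y$, then the first step of the proof of Theorem~\ref{thm:main} gives $\prob(H\mid Y_1,\ldots,Y_n)\ge\lPi(H)$ for every simple $H$, which is sufficient. If it fails, then there are $\prob\in\model$, a simple $f$, and a measurable $B\subseteq\YY$ with $\E[1_B(Y)\{f-\lPi(f)\}]=-2\delta<0$. Select
\[ H_y=\Bigl\{\theta\in\TT^n:\frac1n\sum_{i=1}^n1_B(y_i)\{f(\theta_i)-\lPi_{y_i}(f)\}>-\delta\Bigr\}. \]
This is a union of products of level sets of $f$, so it takes finitely many values. By P3, $\lPi_y(H_y)\to1$ uniformly in $y$. For iid studies from $\prob$, however, the probability that $H_Y$ is true tends to zero.
\end{proof}

Incidentally, \citet{martin2026} conjectures that strong validity is necessary in this game. For general IMs it isn't. If $\Theta$ is a fair coin toss and there are no data, then the uniform distribution is selection-invulnerable. Yet it always gives probability $\frac12>1-\alpha$ to a false hypothesis when $\alpha=0.6$, and strong validity allows this with probability at most $0.6$.

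\section{Any room left?}
\label{S:room}

\subsection{A bounded number of studies}

Theorem~\ref{thm:main} asks for invulnerability at every $n$, and this can't be weakened.

\begin{prop}[no fixed number of studies suffices]
\label{prop:finite}
For every $n$ there's a finite model with two IMs that are $m$-invulnerable for all $m\le n$ but not Bayes-bounded. One is precise and strictly sharper than generalized Bayes. The other is possibilistic and strongly valid.
\end{prop}

\begin{proof}
Let $\Theta\in\{0,1\}$ with $\prob(\Theta=1)\in[0.4,0.6]$. Independently of $\Theta$, the observation is lost with probability $\tau=10^{-n}/n$, and otherwise $Y=\Theta$. Both IMs report the point mass at $Y$ when it's observed. When it's lost, the first reports the uniform distribution and the second reports the contour $\pi(0)=1$, $\pi(1)=\frac12$.

After a lost observation, generalized Bayes gives $\{1\}$ the interval $[0.4,0.6]$, while both IMs give it upper probability $\frac12$. Their outputs determine $Y$, so neither is Bayes-bounded. The second is strongly valid because $\pi_Y(\Theta)\in\{\frac12,1\}$ and the value $\frac12$ has probability at most $\tau$.

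Fix $m\le n$, $H\subseteq\TT^m$ and $\beta$. Both IMs give the true point of $\TT^m$ upper probability at least $2^{-n}$. So the statistician can buy a false $H$ only if $\beta<1-2^{-n}$ and $H\ne\varnothing$, and then only when some observation is lost. In that case his expected losses are at most $n\tau=10^{-n}$. He gains $1-\beta>2^{-n}$ whenever $H$ is true and nothing is lost, which has probability at least $\{0.4(1-\tau)\}^n\ge5^{-n}$. The gains cover the losses.
\end{proof}

\subsection{Random-set products}

A possibilistic IM can also be represented by the random set $\mathcal{S}_y=\{\theta:\pi_y(\theta)>U\}$, with $U$ uniform on $(0,1)$. Taking these sets to be independent across studies gives the {\em random-set product}, whose lower probability of $H$ is $\Pr(\mathcal{S}_{y_1}\times\cdots\times\mathcal{S}_{y_n}\subseteq H)$. It needn't satisfy P2. This leaves some room, but not for the usual single-peaked contours when they exceed the Bayes bound by a margin on an open set.

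\begin{prop}[the role of the product]
\label{prop:rs}
Use the random-set product in Definitions~\ref{def:iv} and \ref{def:fc}.
\begin{itemize}
\item[(a)] There's a finite model with a possibilistic IM that's $n$-invulnerable for every $n$ but not Bayes-bounded.
\item[(b)] Let $\TT$ be a metric space with its Borel $\sigma$-field. Suppose that each contour $\pi_y$ equals 1 at a point $\hat\theta_y$ and is bounded away from 1 outside each neighborhood of that point. Suppose also that, for some $\prob\in\model$, simple $f$, $\delta>0$, and open set $O$ with $\prob(\hat\theta_Y\in O)>0$, we have $\E(f\mid\G)\le\lPi(f)-\delta$ on $\{\hat\theta_Y\in O\}$. Then the IM has conditional false confidence at $\prob$.
\end{itemize}
\end{prop}

\begin{proof}
(a) Let $B\in\{0,1\}$ be an unobserved fair coin toss. Let $\Theta$ be Bernoulli$(u_B)$, with $u_0=\frac13$ and $u_1=\frac12$, and observe $Y=\max(B,\Theta)$. Take $\pi_y(0)=1$ and $\pi_y(1)=u_y$. The output determines $Y$ and $\prob(\Theta=1\mid Y=1)=\frac58>u_1$, so the IM isn't Bayes-bounded.

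Now let $B$, $\Theta$ and $Y$ denote the vectors for $n$ studies, and let $H^\circ$ be the largest decreasing subset of $H\subseteq\{0,1\}^n$. The lower probability of $H$ at $y$ is the probability $\ell(y)$ of $H^\circ$ under independent Bernoulli$(u_{y_i})$ coordinates. This function is non-increasing, and $\ell(B)=\prob(H^\circ\mid B)$. Given $B$, the $\Theta_i$ are independent, and both $H^\circ$ and $R=\{\ell(Y)>\beta\}$ are decreasing events in $\Theta$. Such events are non-negatively correlated \citep{harris1960}, so
\[ \prob(H\cap R\mid B)\ge\ell(B)\,\prob(R\mid B)\ge\beta\,\prob(R\mid B). \]
The last step uses $\ell(B)\ge\ell(Y)>\beta$ on $R$. Averaging over $B$ proves invulnerability.

(b) Here $\lPi_y(O)>0$ if $\hat\theta_y\in O$, and $\lPi_y(O)=0$ otherwise. With $k=s1_O$, it follows that $\E[e^{\lPi(k)}\{f-\lPi(f)\}]\to-\infty$ as $s\to\infty$. So the condition of Lemma~\ref{lem:tilt} holds for large $s$.

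The proof of that lemma uses the product only through \eqref{eq:sandwich}. The product of the random sets lies in $H_n$ exactly when the averages of $\min_{\mathcal{S}_{y_i}}k$ and $\min_{\mathcal{S}_{y_i}}f$ exceed the two thresholds defining $H_n$. These minima are bounded and independent across studies, with means $\lPi_{y_i}(k)$ and $\lPi_{y_i}(f)$. So \eqref{eq:sandwich} again follows from Hoeffding's inequality.
\end{proof}

\section{Conclusion}
\label{S:discuss}

In a single study, invulnerability leaves room to sharpen generalized Bayes. Theorem~\ref{thm:main} determines how much of that room remains when the method is reused and its outputs are combined by the strong product. The statistician may reduce the data to a statistic, and he may add imprecision as a function of that statistic. Anything else leads to conditional false confidence. The design question left to him is which statistic to condition on, and the normal variance example shows that this choice can matter a great deal.

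The result has limits. It doesn't classify the IMs that are invulnerable in one study only. It also says nothing about joint IMs that aren't products, such as one obtained by recalibrating on the pooled studies. Finally, I give no bound on the number of studies needed, and the event on which the statistician is misled may be very rare, so the scrutinizer's expected profit may be small. How that profit depends on the number of studies, and on how far the IM is from being Bayes-bounded, is a natural next question.

\end{document}
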